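# Sharp Sweep Counts for the Relaxation Method in Two-Phase Impulse Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-phase method for impulse noise minimizes an edge-preserving functional over the noisy pixels. Cai, Chan and Di Fiore argued that pixelwise relaxation slows down as the noise level $r$ grows, but gave no rate. In this paper we determine its worst-case number of sweeps up to constant factors, for their functional without data-fitting term. We assume that pixels are corrupted independently and detected exactly, that the image is large, and that $p=1-r$ is small. The mean distance to a minimizer is to be reduced to a small fixed fraction of the dynamic range.

For the potential $|t|^\alpha$ with $1<\alpha<2$, the number of sweeps is $\Theta(p^{-1/(\alpha-1)})$. For Huber's potential and three other standard potentials of linear growth, it is $\Theta(K^2/p)$. Here $K$ is the dynamic range in units of the smoothing scale, and we require $C\log(1/p)\le K\le p^{-A}$ with $A$ fixed and $C$ large. In the same range, the conjugate gradient method without line search, with identity scaling and its usual step restriction, needs $\Omega(K^2/p)$ iterations from its worst initial guess. An accelerated gradient method needs only $O(K/\sqrt p)$.

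**Keywords:** Impulse Noise, Relaxation Method, Iteration Complexity, Lower Bounds.

**AMS subject classification:** 68U10, 65K10, 60K35.

## 1 Introduction

Impulse noise destroys some pixels of an image and leaves the others intact. The two-phase method of [7] first locates the destroyed pixels and then recomputes them by minimizing an edge-preserving functional. The minimization was originally done by the relaxation method of [13], which optimizes one pixel at a time.

Cai, Chan and Di Fiore [5] studied the smooth functional $\mathcal F$ that remains when the data-fitting term is dropped. For five potentials, they established regularity properties of $\mathcal F$ and derived convergence theorems, without rates, for conjugate gradient and quasi-Newton methods. They also computed the distribution of the sizes of noise clusters, and inferred that relaxation is slow at high noise levels. This leaves open how slow it is. Their strong convexity estimate [5, Proposition 6] does not settle the question. Its constant deteriorates as the image grows, is exponentially small in the dynamic range for $\log\cosh$, and vanishes for Huber's potential.

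Cyclic coordinate methods reduce the objective error at the rate $O(1/k)$ on smooth convex problems [16, 18], but this does not control the error in the image. Relaxation with the potential $|t|^\alpha$ was analyzed on general graphs by Amir, Nazarov and Peres [3], with boundary values by Gan, Peres and Zuo [11], and further by Gan [10]. The worst-case bounds in [3, 11] are powers of the number of vertices. For random masks, Cai, Choi and Wei [6] bound the distance from the total variation minimizer to the true image, but not the cost of computing it.

In this paper we find the order of the number of sweeps, independently of the image size. Let $p$ be the probability that a pixel is clean. We assume exact detection, small $p$, a large image and a small fixed relative accuracy in the mean. The worst case is taken over images and initial guesses. The results are in Table 1, where $[-H,H]$ is the dynamic range. The count $K^2/p$ requires $C\log(1/p)\le K\le p^{-A}$, and the upper restriction on $K$ is used only for the lower bound.

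**Table 1:** Worst-case number of relaxation sweeps for $\mathcal F$.

| Potential | Contrast $K$ | Sweeps |
|---|---|---|
| $\lvert t\rvert^\alpha$, $1<\alpha<2$ | any | $\Theta(p^{-1/(\alpha-1)})$ |
| $\sqrt{\alpha+t^2}$ | $H/\sqrt\alpha$ | $\Theta(K^2/p)$ |
| $\log\cosh(\alpha t)$ | $\alpha H$ | $\Theta(K^2/p)$ |
| $\lvert t\rvert/\alpha-\log(1+\lvert t\rvert/\alpha)$ | $H/\alpha$ | $\Theta(K^2/p)$ |
| Huber's, with threshold $\alpha$ | $H/\alpha$ | $\Theta(K^2/p)$ |

The first row comes from the slow motion of tied neighbors, which also drives the barbell example in [3]. The other rows are the main part of the paper. The smallest curvatures of these potentials on $[-2K,2K]$, after rescaling, have orders $K^{-3}$, $e^{-4K}$, $K^{-2}$ and $0$, and yet their costs agree.

Heuristically, a clean pixel pulls on its surroundings with a force of nearly fixed size. On a dithered image these forces cancel on average. Their fluctuations bend the solution by about $\sqrt p\,L$ over a distance $L$, so its level is determined only at the scale $L\approx K/\sqrt p$. This is a form of the Imry–Ma argument [12]. It has been made rigorous for spin systems [1, 9] and for uniformly convex random surfaces [8]. Our potentials are degenerate, the image is arbitrary, and the randomness lies in the constraints, so those results do not apply directly.

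The paper is organized as follows. Section 2 describes the model and the method. Section 3 estimates the level sets of the functional from above and from below. Section 4 derives the iteration counts, and Section 5 concludes.

## 2 The Relaxation Method

Let $\mathcal A=\{1,\dots,n\}^2$. Edges join horizontally or vertically adjacent pixels of $\mathcal A$, and $\nabla_eu$ is the difference of $u$ along the edge $e$. Distances are in the maximum norm. We write $\operatorname{av}_Q$ for the average over $Q$, and $\operatorname{av}=\operatorname{av}_{\mathcal A}$.

The true image $x\in[-K,K]^{\mathcal A}$ is fixed before the noise. Each pixel $a$ is independently clean ($\omega_a=1$) with probability $p=1-r$, and noisy ($\omega_a=0$) otherwise. Let $\mathcal C$ and $\mathcal N$ be the sets of clean and noisy pixels. A vector $u\in[-K,K]^{\mathcal A}$ is *admissible* if $u=x$ on $\mathcal C$. Put
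$$E(u)=\sum_e\varphi(\nabla_eu),\qquad \psi=\varphi'.$$
The functional of [5], with Neumann boundary conditions, is $\mathcal F=2E+\text{const}$. Truncation to $[-K,K]$ does not increase $E$, so we minimize over admissible vectors. The impulse values play no role, and may lie outside $[-K,K]$.

We consider two classes of potentials.

**(P)** $\varphi(t)=|t|^\alpha/\alpha$ with $1<\alpha<2$. By homogeneity we take $K=1$. We put $q=1/(\alpha-1)$.

**(L)** $\varphi$ is even, $\varphi(0)=0$, $\psi$ is concave on $[0,\infty)$, and $t/(1+t)\le\psi(t)\le\min(t,1)$ for $t\ge0$. We put $q=1$.

After a change of units, the last four potentials of Table 1 belong to (L), with $K$ as listed. In class (L), $\psi$ is nondecreasing and 1-Lipschitz, and
$$\tfrac14\min(t^2,|t|)\le |t|-\log(1+|t|)\le\varphi(t)\le\min(t^2/2,|t|).\tag{1}$$

**Algorithm 1** (Relaxation).

1. Choose an admissible $u^{(0)}$ and an order on $\mathcal N$. Both may depend on the data.
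2. To obtain $u^{(k+1)}$ from $u^{(k)}$, visit $\mathcal N$ in this order. Replace each $u_a$ by the minimizer of $y\mapsto\sum_{b\sim a}\varphi(y-u_b)$ that is nearest to $u_a$.

The iterates remain admissible. Moreover,
$$\text{if } y\ge u_a\text{ and }\sum_{b\sim a}\psi(y-u_b)\ge0,\text{ then the new value of }u_a\text{ is at most }y.\tag{2}$$
Define
$$\operatorname{gap}(u)=n^{-2}(E(u)-\min E),\qquad \operatorname{err}(u)=\min_{u^*}\operatorname{av}|u-u^*|,$$
where $u^*$ ranges over the minimizers. Let $\operatorname{diam}(\gamma)$ be the diameter, in the norm $\operatorname{av}|\cdot|$, of the set of admissible vectors with gap at most $\gamma$.

Throughout, "$n$ large" means large in terms of all the other parameters, uniformly in $x$. When we tile $\mathcal A$ by squares, the leftover strips are therefore negligible.

We need three standard facts. First, convexity of $\varphi$ gives, edge by edge,
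$$E(u\vee w)+E(u\wedge w)\le E(u)+E(w).\tag{3}$$
Second, $|\psi(s)-\psi(t)|\le2|s-t|^{1/q}$. Integrating $\psi-\psi(t)$ near $s$ then gives
$$B(s,t):=\varphi(s)-\varphi(t)-\psi(t)(s-t)\ge c|\psi(s)-\psi(t)|^{q+1}.\tag{4}$$
Note that $E(u)-E(u^*)=\sum_eB(\nabla_eu,\nabla_eu^*)$ for admissible $u$. Third, if $P$ is a square of side $\ell$ and $z\in P$, then
$$\operatorname{av}_P|w-w_z|\le C\sum_{e\subset P}\frac{|\nabla_ew|}{1+\operatorname{dist}(e,z)},\qquad
\operatorname{av}_P|w-\operatorname{av}_Pw|\le\frac C\ell\sum_{e\subset P}|\nabla_ew|.\tag{5}$$
For the first inequality, join $z$ to each pixel by a nearly straight path. An edge at distance $d$ from $z$ lies on at most $C\ell^2/(1+d)$ paths. Averaging over $z$ gives the second inequality.

The next lemma is the usual descent argument for coordinate methods.

**Lemma 1** *Algorithm 1 satisfies $\operatorname{gap}(u^{(k)})\le\gamma$ for all $k\ge C\big(K^{q+1}\gamma^{-q}+\log(2+\varphi(2K)/\gamma)\big)$, where $C$ depends only on $q$.*

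**Proof:** Let $\gamma_k=\operatorname{gap}(u^{(k)})$. An update decreases $E$ by the sum of $B(\text{old},\text{new})$ over the incident edges. For $a\in\mathcal N$, the derivative $\partial_aE$ vanishes just after the update of $a$. It then changes only through updates of the neighbors of $a$. By convexity, Hölder's inequality and (4),
$$\gamma_{k+1}^{q+1}\le (2K)^{q+1}n^{-2}\sum_{a\in\mathcal N}|\partial_aE(u^{(k+1)})|^{q+1}\le CK^{q+1}(\gamma_k-\gamma_{k+1}).$$
Hence at most $1+CK^{q+1}g^{-q}$ of the $\gamma_k$ lie in $(g,2g]$. Sum over $g=2^i\gamma$ and use $\gamma_0\le2\varphi(2K)$. □

## 3 Properties of the Functional

We show that the critical size of the gap is $p$. A gap much smaller than $p$ determines the restored image. In class (L), a gap of order $p$ does not.

### 3.1 Level Sets for the Power Potential

**Proposition 1** *In class (P), for every $\varepsilon>0$ there is $\delta=\delta(\alpha,\varepsilon)>0$ such that $\mathbb E\operatorname{diam}(\delta p)\le\varepsilon$ for all $p\in(0,1)$, large $n$ and all images.*

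**Proof:** Comparison with the vector that vanishes on $\mathcal N$ gives $E(u^*)\le C|\mathcal C|$. Let $\operatorname{gap}(u)\le\delta p$ with $\delta\le1$, and put $w=u-u^*$. Since $B(s,t)\ge c(s-t)^2(|s|+|t|)^{\alpha-2}$, Hölder's inequality gives
$$\sum_e|\nabla_ew|^\alpha\le C(\delta pn^2)^{\alpha/2}(|\mathcal C|+pn^2)^{1-\alpha/2}.$$
The right side has mean at most $C\delta^{\alpha/2}pn^2$.

Tile $\mathcal A$ by squares of side $\lceil\sqrt{m/p}\,\rceil$, where $m\ge1$. A tile $P$ has no clean pixel with probability at most $e^{-m}$. Otherwise $w$ vanishes somewhere in $P$. The exponent conjugate to $\alpha$ exceeds 2, so (5) gives $(\operatorname{av}_P|w|)^\alpha\le C\sum_{e\subset P}|\nabla_ew|^\alpha$. Therefore
$$\mathbb E\operatorname{diam}(\delta p)\le C(m\delta^{\alpha/2})^{1/\alpha}+Ce^{-m}.$$
Choose $m$ large and then $\delta$ small. □

### 3.2 Level Sets for Potentials of Linear Growth

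**Proposition 2** *For every $\varepsilon>0$ there are $\delta,C>0$, depending only on $\varepsilon$, with the following property. In class (L), if $p\le1/C$, $K\ge C\log(1/p)$ and $n$ is large, then $\mathbb E\operatorname{diam}(\delta p)\le\varepsilon K$ for every image.*

In the proof, constants are absolute. The symbol $o(1)$ refers to the limit $p\to0$, $K/\log(1/p)\to\infty$, with $n$ large, and is uniform in $x$ and $\varphi$.

Fix $\kappa\in(0,1)$ and put $\mu=\kappa p/K^2$. For $h\in[-K,K]^{\mathcal A}$, let
$$J_h(u)=E(u)+\frac\mu2\sum_{a\in\mathcal A}(u_a-h_a)^2 .$$
Given prescribed values on a set of pixels, $J_h$ has a unique minimizer. By the maximum principle, it increases with $h$ and with the prescribed values. Raising one prescribed value by $s$ raises it by at most $s$. With the values $x$ prescribed on $\mathcal C$, it is admissible.

Fix a pixel $z$. The superscripts $\circ$ and $\bullet$ mean that $z$ is made noisy or clean, with the other pixels unchanged. We write $D_zX=X^\bullet-X^\circ$, so that
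$$\mathbb E[(\omega_z-p)X]=pr\,\mathbb E D_zX.\tag{6}$$
For the minimizer $u$ of $J_h$, every entry of $D_zu$ lies between $0$ and $x_z-u_z^\circ$.

Let $F_z=\partial_zJ_h(u^\bullet)$. This force does not depend on $\omega_z$, and $|F_z|\le4+2\mu K\le5$. Summing all partial derivatives of $J_h$ gives
$$F_z=\mu\sum_aD_zu_a-\sum_{y\in\mathcal C\setminus\{z\}}D_zF_y .$$
If $D_zu\ge0$, then $D_zF_y\le0$ for $y\in\mathcal C\setminus\{z\}$, and symmetrically if $D_zu\le0$. Thus $F_z$ has the sign of $D_zu$, and
$$\sum_{y\in\mathcal C\setminus\{z\}}|D_zF_y|\le5.\tag{7}$$

Finally, minimize $J_h$ with $u_z=y$ and $u=x$ on $\mathcal C\setminus\{z\}$. Let $g(y)$ be the derivative in $y$ of the minimum value. It equals $\partial_zJ_h$ at the constrained minimizer. It increases with $y$, decreases with $h$, and vanishes at $u_z^\circ$. The cost of making $z$ clean is
$$c_z:=J_h(u^\bullet)-J_h(u^\circ)=\int_{u_z^\circ}^{x_z}g(y)\,dy,\qquad 0\le c_z\le2K|F_z|.\tag{8}$$

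We first show that moving a typical pixel takes a force of constant size.

**Lemma 2** *Let $h\equiv-K$, fix $\varepsilon>0$, and let $z$ be a uniformly random pixel. There is an absolute $c_0>0$ such that, with probability $1-o(1)$, either $x_z<u_z^\circ+\varepsilon K$ or $g(u_z^\circ+\varepsilon K)\ge c_0$.*

**Proof:** Fix a large $m$ and tile $\mathcal A$ by squares of side $\ell=\lceil\sqrt{m/p}\,\rceil$. For the tile $P$ containing $z$, put
$$T=\operatorname{av}_Pu,\qquad V=\ell^{-1}\sum_{e\subset P}|\nabla_eu|.$$
Comparison with the vector equal to $-K$ on $\mathcal N$ gives $E(u)\le10K|\mathcal C|$. By (1),
$$\mathbb EV\le C\ell(Kp+\sqrt{Kp})=o(K).$$
Since $z$ is noisy with probability $1-p$, (5) gives $\mathbb E|u_z^\circ-T^\circ|=o(K)$. Making $z$ clean reweights the law of $(P,\omega)$ by $|\mathcal C\cap P|/(p\ell^2)$, which has second moment at most 2. Hence $V^\bullet=o(K)$ in probability.

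Next we bound $D_zT$. It lies between $0$ and $x_z-u_z^\circ$, so
$$|x_z-T^\bullet|-|x_z-T^\circ|\le-|D_zT|+2|u_z^\circ-T^\circ|.$$
On the other hand, for each tile,
$$\mathbb E\sup_{|y|\le K}\Big|\sum_{a\in P}(\omega_a-p)|x_a-y|\Big|\le CK\sqrt{p\ell^2}.$$
Indeed, the sum is its value at $-K$ plus the integral of its derivative, and both are sums of independent centered variables. Taking $y=T$ and using (6), we obtain $\mathbb E|D_zT|\le CK/\sqrt m+o(K)$.

Let $d=\lfloor\ell/m\rfloor$. With probability at least $1-C/m$, the square of radius $d$ about $z$ lies in $P$ and contains no clean pixel other than $z$. Consider the square cycles about $z$ with radii between $d/2$ and $d$. On each cycle, the maximum of $|u^\bullet-T^\bullet|$ is at most its mean plus the variation of $u^\bullet$ along the cycle. Averaging over the radius and using (5), we find a cycle $\Gamma$ on which this maximum is at most $Cm^2V^\bullet$. Thus, outside an event of probability $C/(\varepsilon\sqrt m)+C/m+o(1)$,
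$$u^\bullet\le b:=u_z^\circ+\varepsilon K/2\quad\text{on }\Gamma.$$

Suppose that this holds and that $x_z\ge u_z^\circ+\varepsilon K$. Let $u'\le u^\bullet$ be the minimizer with $u'_z=u_z^\circ+\varepsilon K$, and let $g$ be the corresponding force. Put $w=(u'-b)_+$ inside $\Gamma$ and $w=0$ elsewhere in $\mathbb Z^2$. Testing the optimality conditions with $w$ gives
$$gw_z\ge\sum_e\psi(\nabla_ew)\nabla_ew\ge\sum_e\frac{|\nabla_ew|^2}{1+|\nabla_ew|}.$$
Apply (5) on the square of radius $2d$ about $z$, on at least half of which $w$ vanishes. Since $st\le2t^2/(1+t)+s^2$ for $0\le s\le1$ and $t\ge0$, we get
$$w_z\le Cgw_z+C\log d.$$
As $w_z=\varepsilon K/2$ and $\log d=o(K)$, this gives $g\ge c_0$. Finally, $m$ was arbitrary. □

Now fix a square $Q$ of side $M$. For $|t|\le K$, let $h=t$ on $Q$ and $h=-K$ elsewhere. Write $u(t)$, $g_t$ and $c_z(t)$ for the corresponding objects. The next lemma rests on the variance formula for the Bernoulli divergence operator (see [14]), of which we prove the case needed.

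**Lemma 3** *We have $\displaystyle\operatorname{av}_{z\in Q}\mathbb E\int_{-K}^K\Big|\frac{d}{dt}c_z(t)^2\Big|\,dt\le CK^3\mu M/\sqrt p$.*

**Proof:** Fix $t$, and put $S=\sum_{z\in Q}(\omega_z-p)F_z$ and $Y=\sum_{a\in Q}u_a(t)$. For $y\ne z$, two applications of (6) give
$$\mathbb E[(\omega_y-p)(\omega_z-p)F_yF_z]=(pr)^2\,\mathbb E[D_zF_y\,D_yF_z]\le10p\,\mathbb E[\omega_y|D_zF_y|].$$
Hence (7) yields $\mathbb ES^2\le75pM^2$. Since $F_zD_zY\ge0$ and $|Y|\le KM^2$,
$$pr\sum_{z\in Q}\mathbb E|F_z||D_zY|=\mathbb E[SY]\le CKM^3\sqrt p.$$
Differentiating the minimum values gives $c_z'(t)=-\mu D_zY$. By (8), $|(c_z^2)'|\le4K\mu|F_z||D_zY|$. Now integrate over $t$. □

**Proof of Proposition 2:** Let $\varepsilon<1$, and let $u^\pm$ be the minimizers of $J_h$ for $h\equiv\pm K$. Suppose that $\operatorname{gap}(u)\le\delta p$. By (3), $E(u\vee u^+)\le E(u^+)+\delta pn^2$. Passing from $u^+$ to $u\vee u^+$ does not increase the quadratic term. Strong convexity of $J_K$ therefore gives $\frac\mu2\operatorname{av}(u-u^+)_+^2\le\delta p$. A symmetric bound holds for $(u^--u)_+$, so
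$$\operatorname{diam}(\delta p)\le\operatorname{av}(u^+-u^-)+CK\sqrt{\delta/\kappa}.\tag{9}$$

Tile $\mathcal A$ by squares $Q$ of side $M=\lceil R/\sqrt\mu\,\rceil$, where $R\ge1$. For one tile we have $u(-K)=u^-$, and we compare $u(K)$ with $u^+$. The difference $w=u^+-u(K)\ge0$ vanishes on $\mathcal C$. On $Q\cap\mathcal N$ it satisfies
$$\mu w_a+\sum_{b\sim a}\beta_{ab}(w_a-w_b)=0,\qquad\beta_{ab}=\beta_{ba}\in[0,1].$$
Test this with $\eta^2w$, where $\eta=\min(1,\sqrt\mu\operatorname{dist}(\cdot,\mathbb Z^2\setminus Q))$. We obtain
$$\mu\sum_a\eta_a^2w_a^2\le4K^2\sum_e(\nabla_e\eta)^2\le CK^2R.$$
Since $\eta<1$ on a fraction at most $C/R$ of $Q$, it follows that $\operatorname{av}_Qw\le CK/\sqrt R$.

Let $z$ be a uniformly random pixel and $Q$ its tile. Call $z$ *bad* if $\min(x_z,u_z^+)\ge u_z^-+3\varepsilon K$. A bad pixel is noisy. Outside an event of probability $C/(\varepsilon\sqrt R)+o(1)$, we have $w_z\le\varepsilon K$ and the conclusion of Lemma 2. If $z$ is then bad, continuity provides a $t$ with $u_z(t)=u_z^-+2\varepsilon K\le x_z$. By (8) and $g_t\le g_{-K}$,
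$$c_z(-K)-c_z(t)\ge\int_{u_z^-}^{u_z^-+2\varepsilon K}g_{-K}(y)\,dy\ge c_0\varepsilon K.$$
So $c_z^2$ varies by at least $(c_0\varepsilon K)^2$. By Lemma 3, this has probability at most $CR\sqrt\kappa/\varepsilon^2$. With $R=\varepsilon^{-4}$ and $\kappa=\varepsilon^{14}$, the pixel $z$ is bad with probability at most $C\varepsilon+o(1)$.

The same bound holds for the image $-x$. If $u_z^+-u_z^-\ge6\varepsilon K$, then $z$ is bad for $x$ or for $-x$. Hence $\mathbb E\operatorname{av}(u^+-u^-)\le C\varepsilon K+o(K)$. Take $\delta=\kappa\varepsilon^2$ in (9) and rename $\varepsilon$. □

### 3.3 A Near-minimizer at the Wrong Gray Level

In this subsection $x$ is the *random dither*: its entries are independent, equal to $\pm K$ with equal probabilities, and independent of the noise. Expectations include $x$. Constants may depend on $A$, and $o(1)$ refers to $p\to0$ with $n$ large.

**Proposition 3** *For every $A\ge1$ there is $C_A$ with the following property. In class (L), let $p\le1/C_A$, let $C_A\log(1/p)\le K\le p^{-A}$, and let $n$ be large. Then there is a random admissible $U$ with $\mathbb E\operatorname{gap}(U)\le C_Ap$. Moreover, all but an expected fraction $o(1)$ of the pixels $a$ satisfy $U_a\le-K/4$ and $|\nabla_eU|\le1/100$ for all $e\ni a$.*

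We first replace the clean pixels by point charges. Put $j=\lceil A\rceil+1$, and let $\rho\ge600j$ be an integer constant to be chosen. Put $t_i=2^i\rho$, and let $I$ be the least index with $t_I\ge K^2/p$. Then $I\le C\log(1/p)$.

Link two clean pixels when their distance is at most $\rho$. A resulting cluster $Z$ is *regular* if $|Z|\le j$ and its distance from the border exceeds $t_I+10\rho$. Let $n_1$ and $n_2$ count the regular clusters with one pixel and with several pixels. Let $n_3$ count the clean pixels outside regular clusters. For large $n$,
$$\mathbb En_2\le Cp^2n^2,\qquad\mathbb En_3\le Cp^{j+1}n^2.\tag{10}$$

From now on $Z$ denotes a regular cluster. Let $N_Z$ and $N_Z^*$ be its neighborhoods of radii $\rho$ and $3\rho$. The set $N_Z$ is connected, and each edge lies in at most 49 of the sets $N_Z^*$. Let $\mathcal B$ be the set of edges lying in some $N_Z^*$.

Let $H_Z^\pm\le4j$ be the least number of boundary edges of a finite subset of $\mathbb Z^2$ that contains the pixels of $Z$ with value $\pm K$ and no other pixel of $Z$. Define
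$$\xi_Z=H_Z^+-H_Z^-,\qquad\Lambda=2K-\varphi(2K),\qquad E_0=K\sum_Z(H_Z^++H_Z^-)-4\Lambda n_1.$$
By (1), $\Lambda\le\log(1+2K)$.

**Lemma 4** *For each $Z$, let $\nu_Z$ be a probability vector supported in $N_Z$. Put $\nu=\sum_Z\xi_Z\nu_Z$ and $\mathcal R=C(|\mathcal C|+\Lambda n_2+Kn_3)$, with a suitable constant $C$.*

*(a) For every admissible $u$ there is $\tilde u\in[-K,K]^{\mathcal A}$ such that*
$$E(u)\ge E_0-\langle\nu,\tilde u\rangle+\sum_{e\notin\mathcal B}\varphi(\nabla_e\tilde u)+\frac13\sum_{e\in\mathcal B}|\nabla_e\tilde u|-\mathcal R.$$

*(b) For every $\bar U\in[-3K/4,-K/4]^{\mathcal A}$ there is an admissible $U$, equal to $\bar U$ outside $C|\mathcal C|$ pixels, such that*
$$E(U)\le E_0-\langle\nu,\bar U\rangle+\frac12\|\nabla\bar U\|_2^2+C\sum_{e\in\mathcal B}|\nabla_e\bar U|+\mathcal R.$$

**Proof:** (a) Give weight $w_e=1$ to the four edges at each one-pixel cluster, and to all edges of $N_Z^*$ when $|Z|\ge2$. On these edges use $\varphi(t)\ge|t|-\Lambda$, which holds for $|t|\le2K$. Give the other edges of $\mathcal B$ weight $2/3$, and use $\varphi(t)\ge\frac23|t|-1$. Then
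$$E(u)\ge\sum_{e\notin\mathcal B}\varphi(\nabla_eu)+\sum_{e\in\mathcal B}w_e|\nabla_eu|-4\Lambda n_1-\mathcal R.\tag{11}$$

Fix a level $s\in(-K,K)$ and let $\tau=1_{\{u>s\}}$. A *contour* is a connected component of the set of dual edges across which $\tau$ jumps. Consider a contour with at most $\rho$ edges that crosses an edge of some $N_Z$. It lies in $N_Z^*$ and is the boundary of a finite set of diameter at most $\rho/2$. Flipping $\tau$ on this set erases the contour. Erase all such contours, call the result $\tilde\tau$, and put $m_Z=\langle\nu_Z,\tilde\tau\rangle$. We claim that
$$\sum_{e\in\mathcal B}w_e|\nabla_e\tau|\ge\frac13\sum_{e\in\mathcal B}|\nabla_e\tilde\tau|+\sum_Z\big[(1-m_Z)H_Z^++m_ZH_Z^-\big].\tag{12}$$

Suppose first that a remaining contour crosses an edge of $N_Z$. It has at least $\rho$ edges in $N_Z^*$. Each has spare weight $1/3$, shared among at most 49 clusters. So $Z$ receives at least $\rho/147\ge4j$, which pays for its term.

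Otherwise $\tilde\tau$ is constant on $N_Z$, say $0$. Take the erased contours whose interiors meet $Z$. These interiors meet no other cluster. Their symmetric difference contains exactly those pixels of $Z$ that have value $K$, so the contours have total length at least $H_Z^+$. If $|Z|\ge2$, their edges have weight 1. If $Z$ is one pixel with $H_Z^+=4$, one contour is either the unit square about that pixel or has at least six edges. In both cases its weight is at least 4. The case $\tilde\tau=1$ is symmetric, and (12) follows.

Put $\tilde u=-K+\int_{-K}^K\tilde\tau\,ds$. Then $|\nabla_e\tilde u|\le|\nabla_eu|$ on every edge. Integrating (12) over $s$ and inserting the result in (11) proves (a).

(b) Choose sets $S_Z^\pm$ attaining $H_Z^\pm$. We may take them disjoint, because
$$|\partial(S\setminus S')|+|\partial(S'\setminus S)|\le|\partial S|+|\partial S'|.$$
By minimality each of their components meets $Z$, so they lie within distance $2j$ of $Z$. Put $U=\pm K$ on $S_Z^\pm$, $U=x$ at the remaining clean pixels, and $U=\bar U$ elsewhere.

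With $t=\langle\nu_Z,\bar U\rangle$, the sum of $|\nabla_eU|$ over the edges touching $S_Z^+\cup S_Z^-$ is at most
$$(K-t)H_Z^++(K+t)H_Z^-+8j\sum_{e\subset N_Z}|\nabla_e\bar U|.$$
On these edges use $\varphi(s)\le|s|$. At a one-pixel cluster, the four differences $s$ satisfy $K/4\le|s|\le2K$. There, $1-\psi(y)\le1/(1+y)$ gives the sharper bound $\varphi(s)\le|s|-\Lambda+\log8$. Each remaining clean pixel costs at most $8K$. On all other edges use $\varphi(s)\le s^2/2$. □

We now use a smoothed potential of the charges both as a competitor and as a dual certificate. This idea is borrowed from the PDE approach to random matching [2]. The additional difficulty is to keep the competitor bounded at a cost of only $O(p)$.

**Proof of Proposition 3:** Let $\Pi$ be the identity minus $\nabla^T\nabla/8$ on $\mathbb Z^2$, that is, the lazy random walk. Let $z(Z)$ be the lexicographically first pixel of $Z$, and put
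$$\xi=\sum_Z\xi_Z\delta_{z(Z)},\qquad \nu_Z=\Pi^\rho\delta_{z(Z)},\qquad G_i=\frac18\sum_{t_i\le t<2t_i}\Pi^t\delta_0,$$
$$v_i=G_i*\xi,\qquad v=\sum_{i=0}^{I-1}v_i,\qquad\sigma=\nabla v.$$
These fields are supported away from the border, and
$$\nu=\nabla^T\sigma+\Pi^{t_I}\xi.\tag{13}$$
The symbol of $\Pi$ lies between $0$ and $e^{-c|\zeta|^2}$ for $\zeta\in[-\pi,\pi]^2$. Fourier inversion and Parseval's identity give $\|\Pi^t\delta_0\|_2^2\le C_1/t$ and
$$\|G_i\|_\infty\le C_1,\quad\|G_i\|_2^2\le C_1t_i,\quad\|\nabla G_i\|_\infty\le C_1t_i^{-1/2},\quad\|\nabla G_i\|_2\le C_1,\tag{14}$$
where $C_1$ is absolute.

Given $\mathcal C$, the entries $\xi_z$ are independent, symmetric and bounded by $4j\omega_z$. Let $X=\sum_zf(z)\xi_z$ with $f$ deterministic. Khintchine's inequality bounds $\mathbb E|X|^k$ by $C\,\mathbb E(\sum_z\omega_zf(z)^2)^{k/2}$. Rosenthal's inequality [15] says that $\mathbb E(\sum Y_z)^s\le C_s(\sum\mathbb EY_z^s+(\sum\mathbb EY_z)^s)$ for independent $Y_z\ge0$ and $s\ge1$. Hence
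$$\mathbb E|X|^k\le C\big(p\|f\|_k^k+(p\|f\|_2^2)^{k/2}\big),\qquad k=2,3,4.\tag{15}$$
Also $\mathbb Ee^{sX}\le\exp\big(p\sum_z(\cosh(4jsf(z))-1)\big)$. For $\gamma\ge\|f\|_\infty$ and $\lambda\ge1$, the choice $s=(\log\lambda)/(4j\gamma)$ gives
$$\mathbb P(|X|>b)\le2\lambda^{-b/(4j\gamma)}\exp\big(\lambda p\|f\|_2^2/\gamma^2\big).\tag{16}$$

For $X=\sigma_e$, (14) gives $\|f\|_\infty\le4C_1\rho^{-1/2}$, $\|f\|_2\le C_1I$ and $\|f\|_3\le C$. Take $\gamma=4C_1\rho^{-1/2}$ and $\lambda=p^{-1/2}$ in (16), and fix $\rho$ sufficiently large in terms of $A$. For small $p$ we obtain
$$\mathbb E\sigma_e^2=o(1),\quad\mathbb E|\sigma_e|^3\le Cp,\quad K\,\mathbb E(|\sigma_e|-\tfrac13)_+\le Cp,\quad K\,\mathbb E|(\Pi^{t_I}\xi)_a|\le Cp.\tag{17}$$

Let $\hat v_i$ be the truncation of $v_i$ to $[-b_i,b_i]$, where
$$b_i=K\Big(\frac{2^{-(I-i)/4}}{50}+\frac1{8I}\Big).$$
Then $\sum_ib_i\le K/4$, and $b_i\ge8jC_1$ if $C_A$ is large. Put $\bar U=-K/2+\sum_i\hat v_i$. The difference $\nabla_e(v_i-\hat v_i)$ is bounded by $|\nabla_ev_i|$, and vanishes unless $|v_i|>b_i$ at an endpoint of $e$. We estimate it by the Cauchy–Schwarz inequality.

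If $pt_i\le1$, then (15) gives $\mathbb E|\nabla_ev_i|^4\le Cp/t_i$. Also (16), with $\gamma=C_1$ and $\lambda=1/(pt_i)$, gives $\mathbb P(|v_i|>b_i)\le C(pt_i)^2$ at each pixel. Thus
$$\mathbb E|\nabla_e(v_i-\hat v_i)|^2\le Cp\,(pt_i)^{1/2}.$$
If $pt_i>1$, then $\mathbb E|\nabla_ev_i|^4\le Cp^2$ and $\mathbb P(|v_i|>b_i)\le Cpt_i/b_i^2\le C2^{-(I-i)/2}$. Thus
$$\mathbb E|\nabla_e(v_i-\hat v_i)|^2\le Cp\,2^{-(I-i)/4}.$$
The square roots of these bounds form two geometric series, so
$$\mathbb E|\nabla_e\bar U-\sigma_e|^2\le Cp.\tag{18}$$

Let $U$ be given by Lemma 4(b). For $|s|\le1/3$, (1) gives
$$\sup_t\,(st-\varphi(t))\le-|s|-\log(1-|s|)\le s^2/2+|s|^3.$$
Hence, for all $s$ and $|t|\le2K$, both $\varphi(t)-st$ and $|t|/3-st$ are at least $-s^2/2-|s|^3-2K(|s|-\frac13)_+$. Insert (13) in both parts of Lemma 4, complete the square in part (b), and subtract. The terms $E_0-\frac12\|\sigma\|_2^2$ cancel. Using also $|\nabla_e\bar U|\le2+|\nabla_e\bar U-\sigma_e|^2+|\sigma_e|^3$ and $|\mathcal B|\le C|\mathcal C|$, we find
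$$E(U)-\min E\le C\Big(\|\nabla\bar U-\sigma\|_2^2+\|\sigma\|_3^3+K\sum_e(|\sigma_e|-\tfrac13)_++K\|\Pi^{t_I}\xi\|_1+\mathcal R\Big).$$
By (10), (17) and (18), the right side has mean at most $Cpn^2$. The last assertion holds because $\mathbb E|\nabla_e\bar U|^2=o(1)$ and $U=\bar U$ outside $C|\mathcal C|$ pixels. □

## 4 Cost of the Minimization

We now turn the estimates of Section 3 into iteration counts. In the statements below, expectations are over the noise only.

### 4.1 The Relaxation Method

**Theorem 1** *Let $\varphi$ be in class (P), and let $n$ be large.*

*(a) For every $\varepsilon>0$ there is $C=C(\alpha,\varepsilon)$ such that, for every $p\in(0,1)$, image, admissible initial guess and order,*
$$\mathbb E\operatorname{err}(u^{(k)})\le\varepsilon\qquad\text{for }k\ge Cp^{-1/(\alpha-1)}.$$

*(b) There is $c=c(\alpha)>0$ with the following property. For $p\le c$ there is an image $x$ such that, for every order and every admissible $u^{(0)}\le x$,*
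$$\mathbb E\operatorname{err}(u^{(k)})\ge1/20\qquad\text{for }k\le cp^{-1/(\alpha-1)}.$$

**Proof:** Part (a) follows from Lemma 1 and Proposition 1.

For (b), let $d=\lfloor c_1p^{-1/\alpha}\rfloor$, where $c_1$ is small. Let $x$ consist of horizontal stripes of width $2d-1$, alternately black ($-1$) and white ($+1$). Replacing $x$ by $-x$ if necessary, we may assume that $\mathbb E\operatorname{av}u^*\ge0$.

In each black stripe that does not touch the top or bottom row, number the rows by $|s|<d$ and put $V=-1+2(|s|/d)^{q+1}$. Put $V=1$ elsewhere, so that $u^{(0)}\le V$. For $0\le s<d$,
$$\psi(V(s+1)-V(s))=(2q+2)^{1/q}d^{-\alpha}\Big(\int_s^{s+1}t^q\,dt\Big)^{1/q},$$
and the last factor lies in $[s,s+1]$. Hence, at each pixel $a$ of these stripes, the sum of $\psi(V_a-V_b)$ over the two vertical neighbors is at least $-C_2d^{-\alpha}$. Define $\tau$ and $\theta$ by $\psi(\tau)=1/5$ and $\psi(\theta)=5C_2d^{-\alpha}$. Then $\tau<1$ and $\theta\le Cp^q$.

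Suppose that $u\le V+h$ before a sweep, where $h\ge0$. Call a pixel *late* if all its horizontal neighbors are noisy and precede it. We show, along the sweep, that the new value is at most $V+h+(1+\tau)\theta$ at late pixels and at most $V+h+\theta$ at the others. This is trivial where $V=1$.

When a pixel $a$ is visited, none of its already visited horizontal neighbors is late. If $a$ is not late, one horizontal neighbor is still at most $V+h$. Since $|\psi(s)-\psi(t)|\le2\psi(|s-t|)$, the sum in (2) at $y=V_a+h+\theta$ is at least
$$\psi(\theta)-4\psi(\tau\theta)-C_2d^{-\alpha}=0.$$
If $a$ is late, the sum at $y=V_a+h+(1+\tau)\theta$ is at least $\psi(\tau\theta)-C_2d^{-\alpha}=0$. This proves the claim, and therefore $u^{(k)}\le V+2k\theta$.

Let $S$ be the union of the rows with $|s|\le d/2$. For $k\le1/(16\theta)$ we have $u^{(k)}\le-3/8$ on $S$. Since $E(u^*)\le C|\mathcal C|$, the mean of $|\nabla_eu^*|$ over the edges and the noise is at most $Cp^{1/\alpha}$. Summing differences along the columns within each period of the stripes gives
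$$\mathbb E\operatorname{av}_Su^*\ge-Cdp^{1/\alpha}-o(1)\ge-1/8,$$
if $c_1$ is small and $n$ is large. The set $S$ has density at least $1/4-o(1)$, so the mean error is at least $1/16-o(1)$. □

**Theorem 2** *Let $\varphi$ be in class (L), and let $n$ be large.*

*(a) For every $\varepsilon>0$ there is $C=C(\varepsilon)$ with the following property. If $p\le1/C$ and $K\ge C\log(1/p)$, then for every image, admissible initial guess and order,*
$$\mathbb E\operatorname{err}(u^{(k)})\le\varepsilon K\qquad\text{for }k\ge CK^2/p.$$

*(b) For every $A\ge1$ there is $C=C(A)$ with the following property. Let $p\le1/C$ and $C\log(1/p)\le K\le p^{-A}$. Then there is an image such that, for every order and for $u^{(0)}=-K$ on $\mathcal N$,*
$$\mathbb E\operatorname{err}(u^{(k)})\ge K/10\qquad\text{for }k\le K^2/(Cp).$$

**Proof:** Part (a) follows from Lemma 1 and Proposition 2.

For (b), let $x$ be the random dither, and take $U$ from Proposition 3. Put $\theta=160C_Ap/K$. We construct a barrier that rises by $\theta$ in each sweep. For $a\in\mathcal N$ define
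$$\Phi_a(W)=\sum_{b\sim a}\psi\big(W_a-W_b+\theta\,1_{\{b\in\mathcal N,\ b\text{ follows }a\}}\big).$$
Consider the admissible $W$ with $\Phi_a(W)\ge0$ for all $a\in\mathcal N$. They form a compact set that is closed under pointwise minima and contains the vector equal to $K$ on $\mathcal N$. Let $W$ be its least element. Induction along the sweeps, using (2), gives
$$u^{(k)}\le W+k\theta.\tag{19}$$

If $W_a>-K$, then $\Phi_a(W)=0$, since otherwise $W_a$ could be lowered. Put $\lambda_a=\Phi_a(W)-\partial_aE(W)\in[0,4\theta]$ on $\mathcal N$, and $\lambda=0$ on $\mathcal C$. Then $W$ satisfies the optimality conditions for minimizing $E(u)+\langle\lambda,u\rangle$ over admissible $u$. Hence $\operatorname{gap}(W)\le8\theta K\le Cp$. Comparing $W$ with $W\wedge U$ and using (3), we also get
$$\sum_a\lambda_a(W_a-U_a)_+\le E(W\wedge U)-E(W)\le n^2\operatorname{gap}(U).\tag{20}$$

Apply (4) to $W$ and to $U$, each against a minimizer. This gives
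$$\sum_e|\psi(\nabla_eW)-\psi(\nabla_eU)|^2\le Cn^2(p+\operatorname{gap}(U)).$$
Together with Proposition 3, it shows that all but an expected fraction $o(1)$ of the pixels $a$ have three properties:

- $a$ and its right neighbor $a'$ are noisy;
- $U\le-K/4$ at both pixels;
- $|W_a-W_{a'}|\le1/12$.

Let $b$ be the earlier of $a$ and $a'$. By concavity, the slope of $\psi$ at $t\in(0,1/6]$ is at least $(\psi(2t)-\psi(t))/t\ge1/2$. Since $\theta\le1/12$, it follows that $\lambda_b\ge\theta/2$. Therefore
$$W_a\le-K/4+1+2\lambda_b(W_b-U_b)_+/\theta.$$
Each $b$ serves at most two pixels $a$. By (20),
$$\mathbb E\operatorname{av}W\le-K/4+1+4C_Ap/\theta+o(K)\le-K/5.$$
The bounds used here do not involve the order, so this also holds with the maximum over all orders inside the expectation.

Let $m^-$ and $m^+$ be the least and the greatest value of $\operatorname{av}u^*$ over the minimizers. The symmetry $x\mapsto-x$ gives $\mathbb Em^-=-\mathbb Em^+$. Since $m^+-m^-\le\operatorname{diam}(0)$, Proposition 2 gives $\mathbb Em^-\ge-K/20$. For $k\le K/(20\theta)$, (19) yields
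$$\operatorname{err}(u^{(k)})\ge m^--\max_{\text{orders}}\operatorname{av}W-K/20.$$
The right side has mean at least $K/10$. Hence its mean over the noise is at least $K/10$ for some value of $x$. □

### 4.2 Gradient Type Methods

The conjugate gradient method without line search [17], which is Algorithm 2 of [5], takes the steps
$$s_k=-\delta\,\frac{\nabla\mathcal F(u^{(k)})^Td_k}{\|d_k\|_2^2}\,d_k\tag{21}$$
when its scaling matrix is the identity. In class (L), $\nabla\mathcal F$ is 16-Lipschitz, and the usual step restriction is $0<\delta\le1/16$.

**Theorem 3** *Let $\varphi$ be in class (L), and let $n$ be large.*

*(a) Under the conditions of Theorem 2(b), there are an image and an admissible initial guess, depending on the noise, with the following property. For $0<\delta\le1/16$ and any nonzero directions $d_k$, method (21) satisfies $\mathbb E\operatorname{err}(u^{(k)})\ge K/10$ for $k\le K^2/(Cp)$.*

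*(b) Under the conditions of Theorem 2(a), apply the accelerated projected gradient method of [4] to $E$ on the admissible set, with step $1/8$. For every image and admissible initial guess, it satisfies $\mathbb E\operatorname{err}(u^{(k)})\le\varepsilon K$ for $k\ge CK/\sqrt p$.*

**Proof:** (a) Take the random dither and $u^{(0)}=U$, so that $\mathbb E\operatorname{av}U\le-K/5$. Since $\nabla\mathcal F(u^{(k)})^Ts_k=-\|s_k\|_2^2/\delta$, each step lowers $\mathcal F$ by at least $8\|s_k\|_2^2$. The total decrease is at most $2n^2\operatorname{gap}(U)$. By the Cauchy–Schwarz inequality,
$$\operatorname{av}|u^{(k)}-U|\le\big(k\operatorname{gap}(U)/4\big)^{1/2}.$$
This has mean at most $K/20$ for $k\le K^2/(100C_Ap)$. Conclude as in Theorem 2.

(b) For a convex objective with $L$-Lipschitz gradient, the method has objective error at most $2L\|u^{(0)}-u^*\|_2^2/(k+1)^2$; see [4, Theorem 4.4]. With $L=8$, this gives $\operatorname{gap}(u^{(k)})\le64K^2/(k+1)^2$. Now apply Proposition 2. □

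## 5 Conclusions

For large images, high noise levels and fixed relative accuracy, we have determined the worst-case cost of relaxation for $\mathcal F$. It is $\Theta(p^{-1/(\alpha-1)})$ sweeps for $|t|^\alpha$ with $1<\alpha<2$. It is $\Theta(K^2/p)$ sweeps for the four potentials of linear growth, when $C\log(1/p)\le K\le p^{-A}$. No choice of visiting order improves these orders. In the second case, no choice of directions in (21) improves the worst case either, while acceleration reduces the count to its square root.

We have not treated the data-fitting term, detection errors, or the initial guess supplied by the adaptive median filter. The sharp count for $K$ outside the stated range is also not determined here.
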